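# BEYOND RESIDUAL BOUNDS: TWO-SIDED, DIMENSION-FREE CERTIFICATES FOR NEURAL JKO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small residual certifies a Jordan–Kinderlehrer–Otto (JKO) step, but an accurate step can have an arbitrarily large residual, and rigorous evaluation of that residual requires global bounds on the network. We prove that the unrestricted JKO gap is equivalent to a localized relative entropy built from the candidate alone. The constants depend only on the candidate's lower curvature bound. For Fokker–Planck energies we then construct a random variable in $[0,1]$ whose mean is equivalent to the gap when mass may be discarded at unit price. This gives a sound and complete black-box audit of an entire neural trajectory. It certifies total-variation accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ tests per step, in every dimension, with no upper derivative bounds or tail envelopes. A test uses two likelihood evaluations and a dimension-independent number of well-conditioned log-concave draws. For one step, the number of tests is optimal. Physical time needs no second audit, and certified time stepping terminates without regularity hypotheses on the exact maps.

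## 1 INTRODUCTION

Neural JKO methods train a transport map to approximately minimize

$$\mathcal J_\mu(\nu)=\mathcal F(\nu)+\frac{W_2^2(\mu,\nu)}{2h}\tag{1}$$

at each time step (Jordan et al., 1998). The minimum is unknown, so the training loss does not reveal the error.

Our starting point is *Beyond Training Loss* (Anonymous, 2026), cited as BTL. It bounds the gap in (1) by a residual norm and leaves three difficulties.

1. The bound is one-sided, so a failed audit does not show that the network is inaccurate.
2. Its deterministic audit has cost exponential in the dimension, and its stochastic audit needs certified envelopes. BTL proves that pointwise queries alone cannot bound the gap.
3. Physical time requires a second audit, and termination rests on two regularity hypotheses.

We ask: *can a black-box test accept every sufficiently well-trained trajectory and reject every inaccurate one, without a curse of dimensionality?*

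It can. A candidate map determines a Gibbs density that its output would equal if the step were exact. We compare the two densities inside random Gaussian windows of width about $\sqrt h$, and show that this comparison determines the true gap up to constants. A bounded version determines a trimmed gap. Trimmed gaps add along a trajectory and control its total-variation error.

**Related work.** Two-sided estimators built from local problems go back to Babuška & Rheinboldt (1978). Nochetto et al. (2000) give a posteriori time-discretization bounds for Hilbert-space gradient flows. We know of no earlier two-sided estimator for the gap in (1). Di Marino et al. (2025) prove convergence of inexact JKO for general convex energies, assuming in particular that the square roots of the gaps are summable. Defect-based upper bounds for Fokker–Planck solvers appear in Shen et al. (2022) and Boffi & Vanden-Eijnden (2023). Hu (2026) uses trimming to certify spectral gaps of transport MCMC.

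Several tools are borrowed. Our Markov kernel is the proximal sampler (Lee et al., 2021), which Chen et al. (2022) relate to regularized JKO steps. Our localized entropy is a KL-contraction objective in the sense of Lyu (2011). Inequality (B.2) is a shifted-composition argument (Altschuler & Chewi, 2023), and the comparison of entropy loss with a Dirichlet form follows Miclo (1997). The $L^1$ contraction of exact steps is due to Jacobs et al. (2020). Our contribution is the equivalence with the JKO gap and the certification theory that follows from it.

## 2 SETTING: THE GIBBS DENSITY OF A CANDIDATE

A *density* is a nonnegative integrable function on $\mathbb R^d$ with finite second moment and finite entropy. It has mass one unless stated otherwise. Consider

$$\mathcal F(\eta)=\int\eta\log\eta+\int V\eta+\frac12\iint W(x-y)\,\eta(x)\eta(y)\,dx\,dy .$$

Here $V,W\in C^2$, $W$ is even, and

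$$0\preceq\lambda I\preceq\nabla^2V\preceq LI,\qquad 0\preceq\nabla^2W\preceq L_WI,\qquad hL_W\le\tfrac12 .$$

Put $\alpha=\lambda+1/h$. Write $J\mu$ for the minimizer of (1), and $g(\mu,\nu)=\mathcal J_\mu(\nu)-\mathcal J_\mu(J\mu)$ for the gap. The source $\mu$ is any density.

A *candidate* is a map $T=\nabla u$ with $u\in C^2$ and

$$mI\preceq\nabla^2u\preceq MI,\qquad 0<m\le1 .$$

The floor $m$ is known, as it is for convex ridge networks. The ceiling $M$ is finite but need not be known. Set $\nu=T_\#\mu$ and $g=g(\mu,\nu)$. With $u^*$ the convex conjugate, define

$$\pi(y)=\exp\Big(-V(y)-(W*\nu)(y)-\frac{|y|^2/2-u^*(y)}h\Big),\qquad \varphi=\sqrt{\nu/\pi}.\tag{2}$$

The function $\pi$ need not be log-concave or integrable.

Let $\gamma_s$ be the density of $N(0,sI)$, with $0<s\le mh/3$. Define the probability densities

$$\pi^z(y)=\frac{\pi(y)\gamma_s(z-y)}{\pi_s(z)},\qquad \pi_s=\pi*\gamma_s .$$

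They are strongly log-concave, because $0\preceq\nabla^2u^*\preceq I/m$ gives

$$\kappa_sI\preceq-\nabla^2\log\pi^z\preceq\Big(\frac1s+\frac1h+L+L_W\Big)I,\qquad \kappa_s=\frac1s+\alpha-\frac1{mh}.\tag{3}$$

## 3 A TWO-SIDED CERTIFICATE AGAINST UNRESTRICTED COMPETITORS

Let $Y\sim\nu$ and $Z=Y+\sqrt s\,G$, with $G$ an independent standard Gaussian. Write $\nu^z$ for the law of $Y$ given $Z=z$, and set

$$\mathcal D_s=\mathbb E\,\mathrm{KL}(\nu^Z|\pi^Z).$$

**Theorem 1 (The gap is a localized entropy).** *For every source, every candidate, and $0<s\le mh/3$,*

$$\frac12\,\mathcal D_s\le g\le\Big(1+\frac{s^{-1}+L_W}{\alpha}\Big)\mathcal D_s .\tag{4}$$

*In particular, with $n=\lceil3/m\rceil$ and $s=h/n$, one has $\mathcal D_s/2\le g\le 6\mathcal D_s/m$.*

*Proof mechanism.* Resampling from $\pi^Z$ produces a competitor that lowers the objective by at least $\mathcal D_s/2$. Conversely, a displacement of length $r$ lowers the entropy relative to $\pi$ by at most $\mathcal D_s+r^2/(2s)$. Strong convexity absorbs the second term when we move part of the way to the minimizer. See Appendix B. □

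### 3.1 The residual and duality bounds

For smooth $\varphi$, the log-Sobolev inequality for $\pi^z$ gives $\mathcal D_s\le(2/\kappa_s)\int|\nabla\varphi|^2\pi$. Letting $s\downarrow0$ in (4) yields

$$g\le\frac2\alpha\int|\nabla\varphi|^2\pi=\frac{R^2}{2\alpha},\qquad R=\|\nabla\log(\nu/\pi)\|_{L^2(\nu)}.\tag{5}$$

Thus BTL's gap certificate is the zero-window limit of Theorem 1. The lower bound is lost in that limit. For $\mu=N(0,1)$, $V=x^2/2$, $W=0$ and $u=x^2/2+\cos(kx)/(2k^2)$, the gap stays bounded while $R^2$ grows like $k^2$.

Omitting the window gives, for $W=0$, the duality bound $\mathrm{KL}(\nu\,|\,\pi/\!\int\pi)$. For translations of a Gaussian equilibrium this exceeds $g$ by the factor $1+1/(\lambda h)$. The intermediate window avoids both losses.

### 3.2 A bounded statistic for the trimmed gap

Assume $W=0$ until Section 5. Extend $J$ and $g$ to densities of arbitrary mass by positive homogeneity.

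BTL's obstruction places a large error on a set of very small mass. We cap the price of such a set by defining the *trimmed gap*

$$g^\flat=\inf_{0\le\mu'\le\mu}\Big\{g(\mu',T_\#\mu')+\int(\mu-\mu')\Big\}\le\min\{g,1\}.$$

Fix $n=\lceil3/m\rceil$ and $s=h/n$. One *test* draws

$$Y_0\sim\nu,\qquad Z_i\sim N(Y_i,sI),\qquad Y_{i+1}\sim\pi^{Z_i}\quad(0\le i<n),$$

and returns

$$\xi=\Big(1-\frac{\varphi(Y_n)}{\varphi(Y_0)}\Big)_+^2\in[0,1].\tag{6}$$

Write $H=\mathbb E\xi$. The ratio involves no normalizing constant. The chain moves according to $\pi$, so it also visits regions that the candidate has wrongly emptied.

**Theorem 2 (Two-sided bounded estimator).** *For every source and every candidate,*

$$\frac m9\,H\le g^\flat\le8H .\tag{7}$$

*Proof mechanism.* The mean $H$ is a Dirichlet form evaluated at $\varphi$, and Theorem 1 gives the left inequality. For the right inequality, the chain smooths $\varphi$ into a function $\psi$ to which (5) applies. We discard the part of $\nu$ above $4\psi^2\pi$ and transfer the gap estimate to what remains. See Appendix D. □

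### 3.3 Recovering the untrimmed gap

One crude tail bound restores the full gap, and with it the radius $W_2(\nu,J\mu)\le\sqrt{2g/\alpha}$. Let $Z_V=\int e^{-V(y)-|y|^2/(4h)}dy$ and

$$\Lambda(x)=\log\nu(Tx)+V(Tx)+\frac{|Tx-x|^2+|x|^2}{2h}+\log Z_V .$$

**Proposition 3.** *If $B>0$ and $\mathbb E_\mu e^{\Lambda/B}\le e$, then $g\le(B+2)\,g^\flat\log(e/g^\flat)$.*

Suppose $\mu$ is the image of a standard Gaussian $G$ under a bi-Lipschitz map, and $M$ is known. Then $\Lambda\le b(1+|G|^2)$, with $b$ polynomial in $d$, $h^{\pm1}$, the Lipschitz constants, and the values of the data at the origin. One may take $B=4bd$. The one-step quantities certified in BTL then need only polynomially many tests, and no bound on third derivatives.

## 4 A BLACK-BOX AUDIT AND ITS OPTIMALITY

Let $\mu_k=(T_k)_\#\mu_{k-1}$, $1\le k\le N$, be a trajectory of candidates with steps $h_k$. Attach the subscript $k$ to the quantities of step $k$. Let $\sigma_k$ be the exact JKO iterates from $\sigma_0=\mu_0$. We use $\mathrm{TV}(\mu,\rho)=\int(\mu-\rho)_+$.

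**Theorem 4 (Gaps add).** *For every $k$,*

$$\mathrm{TV}(\mu_k,\sigma_k)^2\le2\sum_{j\le k}g_j^\flat\le16\sum_{j\le k}H_j .\tag{8}$$

The auditor knows the floors $m_k$. It can sample $\mu_k$ and evaluate $\mu_k$, $u_k$, $T_k^{-1}$, $V$ and $\nabla V$ at chosen points. These queries give $u_k^*$ and $\nabla u_k^*=T_k^{-1}$. It has no other access to the networks.

Given $\varepsilon,\delta\in(0,1)$, it runs

$$K=\lceil192\,\varepsilon^{-2}\log(2/\delta)\rceil$$

independent tests at each step. It accepts if the sum of all outcomes is at most $K\varepsilon^2/32$.

**Theorem 5 (Soundness, completeness and cost).** *Assume $h_kL\le2$ for all $k$.*

1. *If $\sum_kH_k>\varepsilon^2/16$, the audit rejects with probability at least $1-\delta$. This covers every trajectory with $\sum_k g_k^\flat>\varepsilon^2/2$ or $\max_k\mathrm{TV}(\mu_k,\sigma_k)>\varepsilon$.*
2. *If $\sum_kH_k\le\varepsilon^2/64$, it accepts with probability at least $1-\delta$. This covers every trajectory with $\sum_kg_k/m_k\le\varepsilon^2/576$.*
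3. *Step $k$ uses $K$ model samples, $2K$ likelihood evaluations, and at most $4K/m_k$ draws from log-concave laws of condition number at most $2$. The draws may be approximate, with total-variation errors summing to $\delta/2$ over the audit.*

The sampler of Altschuler & Chewi (2024) therefore gives $\widetilde O(\sqrt d/(m_k\varepsilon^2))$ queries per step. Any faster high-accuracy sampler, such as that of Chen et al. (2026), can be substituted.

**Proposition 6 (Matching obstruction).** *Take $d=1$, $m=1/2$, $\mu=N(0,1)$ and $V=x^2/2$. For small $\varepsilon$, distinguishing $g=0$ from $g^\flat>\varepsilon^2/2$ with success probability $2/3$ requires $\Omega(\varepsilon^{-2})$ queries. No deterministic procedure using finitely many pointwise queries can do it.*

Theorem 4 is proved in Appendix C, and the other two statements in Appendix E.

## 5 PHYSICAL TIME WITHOUT A SECOND CERTIFICATE

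Let $\rho(t)$ be the gradient flow of $\mathcal F$, and let $t_k=h_1+\dots+h_k$. Assume that its initial squared slope is finite:

$$I_0=\|\nabla\log\rho(0)+\nabla V+\nabla W*\rho(0)\|^2_{L^2(\rho(0))}<\infty .$$

**Theorem 7 (Physical-time error).**

*(a) If $W=0$, then for every $k$,*

$$\mathrm{TV}(\mu_k,\rho(t_k))\le\mathrm{TV}(\mu_0,\rho(0))+4\Big(\sum_{j\le k}H_j\Big)^{1/2}+\sqrt{I_0\max_jh_j}.\tag{9}$$

*(b) Suppose $|\nabla W|\le A$, $\mu_0=\rho(0)$, $h_k=h$ and $128A^2h\le1$. Let $\beta_k$ be the empirical measure of $p$ independent samples from $\mu_k$. Compute $H_k$ for the noninteracting energy with potential $V+W*\beta_k$. With probability at least $1-\delta$, for all $k\le N$,*

$$\mathrm{TV}(\mu_k,\rho(t_k))^2\le e^{128A^2t_k}\Big(64\sum_{j\le k}H_j+8hI_0+\frac{32A^2t_N}{p\delta}\Big).$$

*Moreover, $\mathbb EH_k\le(18/m_k)(g_k+hA^2/p)$, where $g_k$ is the gap for the interacting energy.*

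*Proof mechanism.* The continuous flow, sampled on the grid, is itself an inexact JKO trajectory. Its gaps telescope, so the inequality behind Theorem 4 also controls time discretization. See Appendix F. □

## 6 A CERTIFIED ALGORITHM THAT TERMINATES

Take $W=0$ and $\mu_0=\rho(0)$.

> **Algorithm 1.** Input: horizon $t_{\rm fin}$, accuracy $\varepsilon$, failure probability $\delta$.
>
> 1. Fix an integer $N\ge\max\{1,\ 4t_{\rm fin}I_0/\varepsilon^2,\ t_{\rm fin}L/2\}$ and set $h=t_{\rm fin}/N$.
> 2. Propose a candidate for the current source.
> 3. If this is the $j$th proposal overall, audit that step with fresh samples, accuracy $\varepsilon/(2\sqrt N)$, and failure probability $\delta/(2j^2)$.
> 4. Advance if it is accepted. Return to step 2 until $N$ steps are accepted.

A *bump network* is a quadratic potential plus a finite linear combination of translates and dilates of a fixed smooth bump (BTL, Appendix E.2). We take its parameters and its verified curvature floor to be rational, so the family is countable.

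**Theorem 8 (Completeness without regularity).** *Let the source be positive almost everywhere.*

1. *Every sequence of candidates with $g\to0$ has $H\to0$, even if its floors tend to zero.*
2. *There are bump networks with arbitrarily small $H$.*
3. *Suppose the proposal list at each step contains every bump network infinitely often. Then Algorithm 1 terminates almost surely. With probability at least $1-\delta$, its output satisfies $\max_k\mathrm{TV}(\mu_k,\rho(t_k))\le\varepsilon$.*

The proof is in Appendix G. The number of steps is fixed in advance, and neither graph closure nor uniform small-step regularity is assumed.

## 7 SCOPE AND CONCLUSION

The error of a neural JKO step is determined, up to constants depending only on its curvature floor, by a local comparison with its own Gibbs density. After trimming, this comparison is a bounded expectation, and estimating it certifies the whole evolution.

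The results have limits. We assume bounded Hessians for $V$ and $W$, whereas BTL permits polynomial growth. The interacting trajectory bound needs a bounded force. The audit is randomized, assumes exact oracle evaluations, and queries $T^{-1}$, which requires a strongly convex minimization. Trajectories are certified at grid times and in total variation. We do not bound the size of a successful network or the cost of training it.

## SUPPLEMENTARY THEORY: READING MAP

Appendix A collects the classical inputs. Appendices B–D prove the two equivalences and the accumulation inequality. Appendices E–G apply them to auditing, physical time and termination.

## A CLASSICAL INPUTS AND A GAP IDENTITY

**Convexity.** The minimizer $J\mu$ exists and is unique. Let $T$ and $S$ be the Brenier maps from $\mu$ to a density $\nu$ and to $J\mu$. Put $\Delta=\|T-S\|_{L^2(\mu)}$ and $\eta_\theta=((1-\theta)T+\theta S)_\#\mu$. For $0\le\theta\le1$,

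$$\mathcal J_\mu(\nu)-\mathcal J_\mu(\eta_\theta)\ge\theta\, g(\mu,\nu)+\frac\alpha2\theta(1-\theta)\Delta^2.\tag{A.1}$$

In particular $g(\mu,\nu)\ge\alpha\Delta^2/2$. See Ambrosio et al. (2008, Theorem 4.1.2 and Chapter 9).

**Functional inequalities.** A $\kappa$-strongly log-concave probability density $q$ satisfies

$$W_2^2(\eta,q)\le\tfrac2\kappa\mathrm{KL}(\eta|q),\qquad \mathrm{KL}(f^2q|q)\le\tfrac2\kappa\int|\nabla f|^2q,\qquad \mathrm{Var}_qf\le\tfrac1\kappa\int|\nabla f|^2q,$$

where $\int f^2q=1$ in the middle inequality. These are the Talagrand, log-Sobolev and Poincaré inequalities (Bakry et al., 2014).

**The identity.** For a finite convex function $v$, define

$$\pi_v=e^{-V-(|y|^2/2-v)/h},\qquad b_v(x,y)=\frac{v^*(x)+v(y)-x\cdot y}h\ge0 .$$

Let $B_v(\mu,\eta)$ be the minimum of $\int b_v$ over couplings of $\mu$ and $\eta$. Suppose $v^*\in L^1(\mu)$ and $v\in L^1(\eta)$. The costs $b_v$ and $|x-y|^2/(2h)$ differ by functions of one variable, so they have the same optimal couplings. For $W=0$, expanding the square gives

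$$\mathcal J_\mu(\eta)=\int\eta\log\frac\eta{\pi_v}+B_v(\mu,\eta)+\frac1h\int\Big(\frac{|x|^2}2-v^*\Big)\mu .\tag{A.2}$$

For arbitrary masses we write $\mathrm{KL}(\eta|\rho)=\int\ell(\eta,\rho)$, where $\ell(a,b)=a\log(a/b)-a+b\ge0$.

## B PROOF OF THEOREM 1

Put $\nu_s=\nu*\gamma_s$ and

$$\mathcal E(\eta)=\int\eta\log\frac\eta\pi,\qquad \mathcal E_s=\int\nu_s\log\frac{\nu_s}{\pi_s}.$$

Both $\log\pi$ and $\log\pi_s$ have at most quadratic growth, so these quantities are finite. Bayes' formula gives $\mathcal D_s=\mathcal E(\nu)-\mathcal E_s$.

### B.1 Two comparisons

Apply (A.2) with $v=u^*$ and add the interaction energy. Since $B_v(\mu,\nu)=0$,

$$\mathcal J_\mu(\nu)-\mathcal J_\mu(\eta)=\mathcal E(\nu)-\mathcal E(\eta)-B_v(\mu,\eta)-Q,\qquad Q=\frac12\iint W(x-y)\,d(\eta-\nu)^{\otimes2}.$$

Write $w=W_2(\nu,\eta)$. The bound $\nabla^2v\preceq I/m$ gives $b_v(x,y)\le|y-Tx|^2/(2mh)$. Hence $0\le B_v(\mu,\eta)\le w^2/(2mh)$.

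Take two independent copies $(Y,\tilde Y)$ and $(Y',\tilde Y')$ of an optimal coupling of $\nu$ and $\eta$. Then

$$2Q=\mathbb E\big[W(\tilde Y-\tilde Y')-W(\tilde Y-Y')-W(Y-\tilde Y')+W(Y-Y')\big].$$

The bracket has absolute value at most $L_W|\tilde Y-Y|\,|\tilde Y'-Y'|$, so $|Q|\le L_Ww^2/2$. Therefore

$$-\Big(\frac1{mh}+L_W\Big)\frac{w^2}2\le\big[\mathcal J_\mu(\nu)-\mathcal J_\mu(\eta)\big]-\big[\mathcal E(\nu)-\mathcal E(\eta)\big]\le\frac{L_Ww^2}2.\tag{B.1}$$

Next, let $(\tilde Y,Z)$ be any pair with marginals $\eta$ and $\nu_s$. Compute its entropy relative to $\pi(y)\gamma_s(z-y)=\pi_s(z)\pi^z(y)$ by conditioning in each order:

$$\mathcal E(\eta)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z|\tilde Y)\,\big|\,N(\tilde Y,sI)\big)=\mathcal E_s+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde Y|Z)\,\big|\,\pi^Z\big).\tag{$*$}$$

### B.2 The upper bound

Couple $Y\sim\nu$ and $\tilde Y\sim\eta$ optimally, and let $Z=Y+\sqrt sG$ with $G$ independent. By convexity of KL, the second term on the left of $(*)$ is at most $\mathbb E|Y-\tilde Y|^2/(2s)$. The last term of $(*)$ is nonnegative. Thus

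$$\mathcal E(\nu)-\mathcal E(\eta)\le\mathcal D_s+\frac{W_2^2(\nu,\eta)}{2s}.\tag{B.2}$$

Take $\eta=\eta_\theta$, for which $W_2(\nu,\eta_\theta)\le\theta\Delta$. Combining (A.1), (B.1) and (B.2) gives

$$\theta g+\frac\alpha2\theta(1-\theta)\Delta^2\le\mathcal D_s+\frac{s^{-1}+L_W}2\,\theta^2\Delta^2 .$$

The terms in $\Delta^2$ cancel at $\theta=\alpha/(\alpha+s^{-1}+L_W)$. This proves the upper bound in (4).

### B.3 The lower bound

Let $\eta=\int\pi^z\,\nu_s(z)\,dz$. By (3), the densities $\pi^z$ and their variances are uniformly bounded, and their modes are Lipschitz in $z$. Hence $\eta$ is a bounded density.

Apply $(*)$ with $\tilde Y\sim\pi^Z$ given $Z$. Its last term vanishes, so $\mathcal E(\eta)\le\mathcal E_s=\mathcal E(\nu)-\mathcal D_s$. Convexity of $W_2^2$ under mixtures and Talagrand's inequality give

$$W_2^2(\nu,\eta)\le\mathbb E\,W_2^2(\nu^Z,\pi^Z)\le\frac{2\mathcal D_s}{\kappa_s}.$$

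Since $\kappa_s\ge2/(mh)+1/h\ge2\big(1/(mh)+L_W\big)$, inequality (B.1) yields

$$g\ge\mathcal J_\mu(\nu)-\mathcal J_\mu(\eta)\ge\mathcal D_s/2 .$$

Finally, at $s=h/n$ the upper constant in (4) is at most $n+3/2\le6/m$, because $n\le4/m$. □

## C EXACT STEPS AND THE ACCUMULATION OF GAPS

In Appendices C and D, $W=0$ and densities may have any mass. Statements about the zero density are trivial.

**Lemma C.1 (Gibbs form).** *For each nonzero density $\rho$ there is a finite convex function $v$ on $\mathbb R^d$ such that $J\rho=\pi_v=(\nabla v^*)_\#\rho$ and $v^*\in L^1(\rho)$.*

*Proof.* Put $\sigma=J\rho$, and let $\nabla v$ be the Brenier map from $\sigma$ to $\rho$. Varying $\sigma$ along smooth compactly supported vector fields gives the Euler equation of Jordan et al. (1998):

$$\nabla\sigma=-\sigma\big(\nabla V+(y-\nabla v)/h\big)$$

in distributions. The right side is integrable, so $\sigma\in W^{1,1}$.

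The density $\sigma$ is concentrated on the convex open set $\Omega=\operatorname{int}\operatorname{dom}v$. There $v$ is locally Lipschitz and $\sigma/\pi_v$ has zero gradient. After adding a constant to $v$, we have $\sigma=\pi_v\mathbf 1_\Omega$.

Suppose $\Omega\ne\mathbb R^d$, and take a ball centered on $\partial\Omega$. Since $v$ has an affine minorant, $\min(\sigma,c)=c\mathbf 1_\Omega$ on this ball for small $c>0$. This contradicts $\sigma\in W^{1,1}$.

The inverse optimal map is $\nabla v^*$. On the optimal coupling, $v^*(x)+v(y)=x\cdot y$. Both functions have affine minorants, so both are integrable. □

**Lemma C.2 (Change of source).** *Suppose $\mu\le C\rho$ for some finite $C$, and let $v$ be as in Lemma C.1. For every density $\nu$ with the mass of $\mu$,*

$$g(\mu,\nu)\le\mathrm{KL}(\nu|J\rho)+B_v(\mu,\nu)\le g(\mu,\nu)+\mathrm{KL}(\mu|\rho).\tag{C.1}$$

*Proof.* Domination gives $v^*\in L^1(\mu)$. Every density $\eta$ integrates $v$, since otherwise $\mathrm{KL}(\eta|\pi_v)$ would be $-\infty$. By (A.2), $\mathcal J_\mu(\eta)$ differs by a constant from

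$$\mathrm{KL}(\eta|J\rho)+B_v(\mu,\eta).$$

The minimum of this expression is nonnegative. It is at most $\mathrm{KL}(\mu|\rho)$: take $\eta=(\nabla v^*)_\#\mu\le CJ\rho$, for which $B_v=0$, and apply data processing. Subtracting the minimum from the value at $\nu$ proves both inequalities. □

**Lemma C.3 (Contraction; Jacobs et al., 2020).** *For any two densities, $\int(J\rho'-J\rho)_+\le\int(\rho'-\rho)_+$.*

*Proof.* We include the argument on $\mathbb R^d$. Let $v,v'$ be the potentials from Lemma C.1 and $S,S'$ the forward maps. Put $O=\{v'>v\}=\{J\rho'>J\rho\}$.

Where both maps are defined, $S(x)$ minimizes $v(y)-x\cdot y$ and $S'(x)$ minimizes $v'(y)-x\cdot y$. Adding the two minimality inequalities gives $(v'-v)(S'x)\le(v'-v)(Sx)$. So $S'x\in O$ implies $Sx\in O$, and

$$(J\rho')(O)\le\int_{\{S'\in O\}}\min(\rho,\rho')+\int(\rho'-\rho)_+\le(J\rho)(O)+\int(\rho'-\rho)_+ .\qquad□$$

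We combine the two lemmas in one divergence. Define

$$\Phi(a,b)=\min_{c\ge0}\big\{\ell(a,c)+(e-1)(c-b)_+\big\},\qquad \Phi(\mu|\rho)=\int\Phi(\mu,\rho).$$

Differentiating in $c$ shows that the minimizer is the projection of $b$ onto $[a/e,a]$. Substitution gives

$$\Phi(a,b)=\int_0^a\min\{1,\log_+(r/b)\}\,dr.\tag{C.2}$$

Thus $\Phi$ is nondecreasing and $1$-Lipschitz in $a$, and $\Phi(a,a)=0$.

For probability densities, let $O=\{\mu>\rho\}$. The function $\Phi$ is convex and positively homogeneous, so $\Phi(\mu|\rho)\ge\Phi(\mu(O),\rho(O))$. The integrand in (C.2) is at least $r-b$ when $b\le r\le1$. Hence

$$\mathrm{TV}(\mu,\rho)^2\le2\,\Phi(\mu|\rho).\tag{C.3}$$

**Lemma C.4 (One-step account).** *For densities $\mu,\nu$ of equal mass and any density $\rho$,*

$$\Phi(\nu|J\rho)\le\Phi(\mu|\rho)+g(\mu,\nu).\tag{C.4}$$

*If $\nu=T_\#\mu$ for a candidate $T$, the gap may be replaced by $g^\flat$.*

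*Proof.* Let $\tilde\rho$ be the pointwise minimizer in the definition of $\Phi(\mu|\rho)$. Then $\mu/e\le\tilde\rho\le\mu$, so $\tilde\rho$ is a density to which Lemma C.2 applies. By Lemmas C.2 and C.3,

$$\begin{aligned}\Phi(\nu|J\rho)&\le\mathrm{KL}(\nu|J\tilde\rho)+(e-1)\int(J\tilde\rho-J\rho)_+\\&\le g(\mu,\nu)+\mathrm{KL}(\mu|\tilde\rho)+(e-1)\int(\tilde\rho-\rho)_+ .\end{aligned}$$

This is (C.4). Now take $\mu'\le\mu$ and $\nu'=T_\#\mu'$. The Lipschitz property, (C.4) and monotonicity give

$$\Phi(\nu|J\rho)\le\Phi(\nu'|J\rho)+\int(\mu-\mu')\le\Phi(\mu|\rho)+g(\mu',\nu')+\int(\mu-\mu').$$

Take the infimum over $\mu'$. □

Iterating Lemma C.4 and using (C.3) proves the first inequality of Theorem 4. The second follows from Theorem 2, proved next. Since $\Phi$ involves neither $V$ nor $h$, both may change from step to step.

## D THE BOUNDED STATISTIC

### D.1 A Dirichlet form

Norms and inner products are those of $L^2(\pi)$. The operator $\Pi f(z)=\int f\pi^z$ is a contraction from $L^2(\pi)$ to $L^2(\pi_s)$, with adjoint $\Pi^*c=c*\gamma_s$. The transition operator of the test is $P=\Pi^*\Pi$. It is Markov and self-adjoint, with spectrum in $[0,1]$. By symmetry,

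$$H=\iint(\varphi(y)-\varphi(y'))_+^2\,\pi(y)\,P^n(y,dy')\,dy=\langle\varphi,(I-P^n)\varphi\rangle .$$

Since $1-p^n\le n(1-p)$ on $[0,1]$, every $f\in L^2(\pi)$ satisfies

$$\sqrt H\le\|\varphi-f\|+\sqrt{n\langle f,(I-P)f\rangle},\qquad \langle f,(I-P)f\rangle=\int\mathrm{Var}_{\pi^z}(f)\,\pi_s(z)\,dz.\tag{D.1}$$

### D.2 The lower bound in Theorem 2

Take $\mu'\le\mu$ and write $T_\#\mu'=f^2\pi$, with $0\le f\le\varphi$. Put $g'=g(\mu',f^2\pi)$ and $r=\int(\mu-\mu')$. Then $\|\varphi-f\|^2\le r$.

On any probability space, if $F\ge0$ and $\mathbb EF^2=1$, Jensen's inequality gives

$$\mathbb E[F^2\log F^2]\ge-\log(\mathbb EF)^2\ge\mathrm{Var}\,F .$$

Apply this under each $\pi^z$. It shows that $\langle f,(I-P)f\rangle$ is at most the quantity $\mathcal D_s$ for the source $\mu'$, extended by homogeneity. Here $\pi$ does not depend on the source, because $W=0$. Theorem 1 bounds that quantity by $2g'$. By (D.1),

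$$H\le\big(\sqrt r+\sqrt{2ng'}\big)^2\le(2n+1)(g'+r)\le\frac9m(g'+r).$$

Take the infimum over $\mu'$.

### D.3 The upper bound in Theorem 2

**Smoothing.** Put $c=\Pi P^{n-1}\varphi$ and $\psi=P^n\varphi=c*\gamma_s$. The function $c^2*\gamma_s$ is $\pi$-integrable, hence finite almost everywhere. Up to a Gaussian factor it is a Laplace transform, so its domain of finiteness is convex and equals $\mathbb R^d$. Thus $\psi$ is smooth and positive, and

$$\nabla\psi(y)=s^{-1/2}\,\mathbb E\big[(c(y+\sqrt sG)-\psi(y))\,G\big].$$

Cauchy–Schwarz in the direction of $\nabla\psi(y)$ gives $s|\nabla\psi|^2\le c^2*\gamma_s-\psi^2$. Integrating and using $h=ns$,

$$h\|\nabla\psi\|^2\le n\langle\varphi,(P^{2n-1}-P^{2n})\varphi\rangle .$$

For $p\in[0,1]$ we have $np^{n-1}(1-p)\le1-p^n$, and therefore

$$(1-p^n)^2+np^{2n-1}(1-p)\le1-p^n .$$

The spectral theorem yields

$$\|\varphi-\psi\|^2+h\|\nabla\psi\|^2\le H.\tag{D.2}$$

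Let $\nu''=\psi^2\pi$ and $\mu''=(T^{-1})_\#\nu''$. Jensen's inequality gives $\nu''\le(P^n\varphi^2)\pi$. The right side is the law of $Y_n$, which is a bounded density as in Section B.3. Since $T$ is bi-Lipschitz, both $\nu''$ and $\mu''$ are densities. Applying (5) to the source $\mu''$,

$$g(\mu'',\nu'')\le2h\|\nabla\psi\|^2.\tag{D.3}$$

**Trimming.** Let $\nu'=\min(\varphi,2\psi)^2\pi$ and $\mu'=(T^{-1})_\#\nu'$. Then $\mu'\le\mu$ and $\mu'\le4\mu''$. The identity

$$\tfrac43(\varphi-\psi)^2-(\varphi^2-4\psi^2)=\tfrac13(\varphi-4\psi)^2$$

shows that

$$\int(\mu-\mu')\le\tfrac43\|\varphi-\psi\|^2.\tag{D.4}$$

**Transferring the gap.** We need the scalar inequality

$$\ell(a,q)\le6(\sqrt a-\sqrt b)^2+4\,\ell(b,q)\qquad(0\le a\le4b,\ q>0).\tag{D.5}$$

By homogeneity take $b=1$. Then

$$\ell(a,q)=\ell(a,1)+\ell(1,q)+(a-1)\log(1/q).$$

Put $t=(a-1)/3\le1$. The same identity, applied to $\ell(1-t,q)\ge0$, gives

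$$t\log(1/q)\le\ell(1,q)+\ell(1-t,1)\le\ell(1,q)+t^2 .$$

Hence $\ell(a,q)\le\ell(a,1)+(a-1)^2/3+4\ell(1,q)$. With $x=\sqrt a\le2$, each of the first two terms is at most $3(x-1)^2$. For $\ell(a,1)$ this follows from $\log x\le x-1$ when $x\le1$, and from $\log x\le(x-1/x)/2$ when $x\ge1$. This proves (D.5).

Let $v$ be the potential of $J\mu''$ from Lemma C.1. The map $T$ is optimal for both $\mu'$ and $\mu''$, and $b_v\ge0$. Therefore $B_v(\mu',\nu')\le4B_v(\mu'',\nu'')$. Also $|\min(\varphi,2\psi)-\psi|\le|\varphi-\psi|$. By (C.1) and (D.5),

$$\begin{aligned}g(\mu',\nu')&\le\mathrm{KL}(\nu'|J\mu'')+B_v(\mu',\nu')\\&\le6\|\varphi-\psi\|^2+4\big[\mathrm{KL}(\nu''|J\mu'')+B_v(\mu'',\nu'')\big]\\&=6\|\varphi-\psi\|^2+4g(\mu'',\nu'').\end{aligned}$$

The last equality is (C.1) with equal sources. Combining this with (D.2)–(D.4),

$$g^\flat\le\tfrac{22}3\|\varphi-\psi\|^2+8h\|\nabla\psi\|^2\le8H.\qquad□$$

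### D.4 Proof of Proposition 3

Split $\mu=\mu'+\omega$, with $\omega\ge0$ of mass $r$. Let $S$ be either $T$ or the Brenier map from $\mu$ to $J\mu$. It is injective off a $\mu$-null set and optimal for each piece. Consequently

$$\mathcal J_{\mu'}(S_\#\mu')+\mathcal J_\omega(S_\#\omega)-\mathcal J_\mu(S_\#\mu)=\int\mu'\log\frac{\mu'}\mu+\int\omega\log\frac\omega\mu .$$

The right side is the same for both maps. Subtracting the two identities gives

$$g\le g(\mu',T_\#\mu')+g(\omega,T_\#\omega).$$

From $|x-y|^2\ge|y|^2/2-|x|^2$ and Jensen's inequality,

$$\min\mathcal J_\omega\ge r\log\frac r{Z_V}-\int\frac{|x|^2}{2h}\,\omega .$$

Since $T_\#\omega\le\nu$, it follows that $g(\omega,T_\#\omega)\le\int\Lambda\,\omega+r\log(1/r)$. Jensen's inequality also gives $\int\Lambda\,\omega\le Br\log(e/r)$. Thus

$$g\le g(\mu',T_\#\mu')+(B+1)\,r\log(e/r).$$

The function $r\log(e/r)$ increases on $[0,1]$. Taking a minimizing sequence for $g^\flat$ finishes the proof. □

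## E AUDIT COMPLEXITY

**Proof of Theorem 5.** With exact draws, the outcomes are independent, lie in $[0,1]$, and have total mean $K\sum_kH_k$. We apply the multiplicative Chernoff bounds.

If $\sum_kH_k>\varepsilon^2/16$, acceptance requires the total to be below half its mean. This has probability at most $e^{-K\varepsilon^2/128}$. If $\sum_kH_k\le\varepsilon^2/64$, rejection has probability at most $e^{-K\varepsilon^2/192}$. Both bounds are at most $\delta/2$, and coupling approximate draws with exact ones adds at most $\delta/2$. The stated special cases follow from (7) and (8).

Since $1/m\le n/3$, the condition number in (3) is at most

$$\frac{n+1+hL}{2n/3+1}\le2 .$$

Each test uses $n\le4/m$ draws. □

For the query count, Altschuler & Chewi (2024, Theorems 1.2 and 5.1) sample a strongly log-concave law with bounded condition number and known mode to total-variation error $\tau$, using $\sqrt d\,\log^{O(1)}(d/\tau)$ first-order queries. An approximate mode suffices. Gradient descent reaches gradient norm $\tau\sqrt{\kappa_s}$ in a number of steps logarithmic in the ratio of the initial norm to this target. Subtracting the remaining linear term makes that point the exact mode. By the log-Sobolev and Pinsker inequalities, this changes the law by at most $\tau/2$. Our notation $\widetilde O$ hides these logarithms and $\log(1/\delta)$.

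**Proof of Proposition 6.** Here $J\mu=\mu$. Fix a nonzero $w\in C_c^\infty((0,1))$ with $|w''|\le1/2$. For an integer $q$ and $\mathcal S\subset\{0,\dots,q-1\}$, put

$$u(x)=\frac{x^2}2+q^{-2}\sum_{i\in\mathcal S}w(qx-i).$$

The map $T$ sends each cell $[i/q,(i+1)/q]$ onto itself. Any pointwise query or model sample can therefore be simulated by testing one index for membership in $\mathcal S$.

There is $c_0>0$ such that $w''\le-2c_0$ on a fixed fraction of each altered cell. For large $q$, on that fraction,

$$\frac{\nu(Tx)}{\mu(Tx)}=\frac{\mu(x)}{\mu(Tx)\,T'(x)}\ge1+c_0 .$$

Lemma C.4 and (C.2) give $g^\flat\ge\Phi(\nu|\mu)\ge c|\mathcal S|/q$ for a constant $c>0$.

Choose $q=\lfloor c/\varepsilon^2\rfloor$. Distinguishing the empty set from a uniformly random singleton takes $\Omega(q)$ membership queries.

For a deterministic procedure, run it on the identity map. Then take $q$ large and alter every cell containing no query. The transcript is unchanged, but $g^\flat\ge c/2$. □

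## F PROOF OF THEOREM 7

### F.1 The gaps of the continuous flow

Let $I(t)$ be the squared metric slope of $\mathcal F$ at $\rho(t)$. For a displacement-convex energy, $I$ is nonincreasing, equals the squared metric speed almost everywhere, and satisfies

$$\mathcal F(\rho(a))-\mathcal F(\rho(b))=\int_a^bI,\qquad \mathcal F(\eta)\ge\mathcal F(\rho(a))-\sqrt{I(a)}\,W_2(\eta,\rho(a)).$$

See Ambrosio et al. (2008, Theorems 2.4.9, 2.4.15 and 11.2.1).

For $b=a+h$, these facts give

$$\mathcal J_{\rho(a)}(\rho(b))\le\mathcal F(\rho(a))-\frac12\int_a^bI,\qquad \min\mathcal J_{\rho(a)}\ge\mathcal F(\rho(a))-\frac h2I(a).$$

Thus $g(\rho(a),\rho(b))\le\frac h2\big(I(a)-I(b)\big)$. Summing over the grid,

$$\sum_jg\big(\rho(t_{j-1}),\rho(t_j)\big)\le\tfrac12I_0\max_jh_j.\tag{F.1}$$

Suppose $W=0$, and let $\bar\sigma_k$ be the exact iterates from $\rho(0)$. By (F.1), (C.4) and (C.3),

$$\mathrm{TV}(\rho(t_k),\bar\sigma_k)^2\le I_0\max_jh_j .$$

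Lemma C.3 gives $\mathrm{TV}(\sigma_k,\bar\sigma_k)\le\mathrm{TV}(\mu_0,\rho(0))$. Together with (8), this proves (a).

### F.2 Freezing the interaction

Let $\mathcal J^\beta$ and $g^\beta$ refer to the noninteracting energy with potential $V+W*\beta$. This potential is convex with bounded Hessian. We claim that for all probability densities $\mu,\nu$,

$$g^\beta(\mu,\nu)\le2g(\mu,\nu)+2h\zeta^2,\qquad \zeta=\|\nabla W*(\beta-\nu)\|_{L^2(\nu)}.\tag{F.2}$$

Apply (A.1) to $\mathcal J^\beta$ with $\theta=1/2$. The midpoint $\eta$ is obtained from $\nu$ by a displacement of norm $\Delta/2$. Use convexity of $W*\beta$, and expand the interaction energy to second order. This gives

$$\frac{g^\beta(\mu,\nu)}2+\frac{\Delta^2}{8h}\le\mathcal J^\beta_\mu(\nu)-\mathcal J^\beta_\mu(\eta)\le g(\mu,\nu)+\frac{\zeta\Delta}2+\frac{L_W\Delta^2}8 .$$

Since $hL_W\le1/2$ and $\zeta\Delta/2-\Delta^2/(16h)\le h\zeta^2$, the claim follows.

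Put $E_k=\mathrm{TV}(\mu_k,\rho(t_k))$ and $\zeta_k=\|\nabla W*(\beta_k-\mu_k)\|_{L^2(\rho(t_k))}$. Note that $|\nabla W*(\mu_k-\rho(t_k))|\le2AE_k$. By (F.1) and (F.2), the frozen gaps of the continuous flow up to step $k$ sum to at most

$$\Gamma_k=hI_0+2h\sum_{j\le k}(\zeta_j+2AE_j)^2 .$$

Compare both $\mu_k$ and $\rho(t_k)$ with the exact iterates for the frozen potentials. Lemma C.4, (C.3) and Theorem 2 give

$$E_k^2\le32\sum_{j\le k}H_j+4\Gamma_k\le32\sum_{j\le k}H_j+4hI_0+16h\sum_{j\le k}\zeta_j^2+64A^2h\sum_{j\le k}E_j^2 .$$

Since $\mathbb E\zeta_j^2\le A^2/p$, Markov's inequality gives $h\sum_{j\le N}\zeta_j^2\le A^2t_N/(p\delta)$ with probability at least $1-\delta$. Absorb the term $j=k$ of the last sum using $64A^2h\le1/2$, and apply the discrete Gronwall inequality. This proves the error bound in (b).

The bound on $\mathbb EH_k$ follows from Theorem 2 and (F.2), applied to $(\mu_{k-1},\mu_k)$. □

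## G PROOF OF THEOREM 8

Write $\sigma=J\mu=\pi_v$ and $u_\star=v^*$. Since $\mu>0$ almost everywhere, $u_\star$ is finite on $\mathbb R^d$. Subscripts $j$ refer to a sequence of candidates with arbitrary valid floors.

**A convergence criterion.** Suppose $u_j\to u_\star$ locally uniformly and $\nu_j\to\sigma$ in $L^1$. We show that $H_j\to0$.

Conjugation preserves epi-convergence of convex functions, and epi-convergence to a finite convex function is locally uniform (Rockafellar & Wets, 1998, Theorems 11.34 and 7.17). Hence $u_j^*\to v$ and $\pi_j\to\sigma$ locally uniformly.

Take $f=\chi\in C_c^\infty$ in (D.1) and apply the Poincaré inequality in each window. Since $n/\kappa_s\le3h/2$ for every floor,

$$\limsup_j\sqrt{H_j}\le\Big(\int(1-\chi)^2\sigma\Big)^{1/2}+\Big(\frac{3h}2\int|\nabla\chi|^2\sigma\Big)^{1/2}.$$

The right side tends to zero along cutoffs of growing radius. This proves the criterion.

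**Part 1.** If $g_j\to0$, then (C.1) gives $\mathrm{KL}(\nu_j|\sigma)\to0$. Quadratic growth gives $\nabla u_j\to\nabla u_\star$ in $L^2(\mu)$, so every subsequence has a further subsequence converging almost everywhere. Monotone maps that converge on a dense set are locally uniformly bounded. By Arzelà–Ascoli, $u_j-u_j(0)\to u_\star-u_\star(0)$ locally uniformly. Additive constants do not affect $H_j$, so the criterion applies.

**Part 2.** Take a Lipschitz convex function equal to $u_\star$ on the ball of radius $j+1$. Mollify it at scale $1/j$ and add $|x|^2/(2j)$. Then take a smooth regularized maximum with $a_j(|x|^2-(j+1)^2)$, where $a_j$ is a large integer. This last operation changes nothing on the ball of radius $j$. The result is smooth, uniformly convex, and quadratic outside a compact set.

BTL's Theorem M.3 states that such a potential is a $C^3$ limit of bump networks with a common positive curvature floor. Choose a network $u_j$ within $1/j$ of it in $C^2$.

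Then $u_j\to u_\star$ locally uniformly. By Lebesgue differentiation, $\nabla u_j\to\nabla u_\star$ and $\nabla^2u_j\to D_a^2u_\star$ almost everywhere, where $D_a^2u_\star$ is the absolutely continuous part of the Hessian. The Jacobian equation

$$\mu=\sigma(\nabla u_\star)\det D_a^2u_\star$$

holds almost everywhere (McCann, 1997). Since $\sigma$ is continuous, change of variables and dominated convergence give

$$\mathrm{TV}(\nu_j,\sigma)=\int\big(\mu-\sigma(\nabla u_j)\det\nabla^2u_j\big)_+\,dx\longrightarrow0 .$$

The criterion gives $H_j\to0$.

**Part 3.** Every accepted source is again a density that is positive almost everywhere. By part 2, some bump network satisfies the acceptance condition in Theorem 5. Each time it is proposed, it is accepted with conditional probability at least $1/2$. Each of the $N$ steps therefore ends almost surely.

The failure probabilities sum to less than $\delta$. Outside those failures, every accepted step has $H_k\le\varepsilon^2/(64N)$. Since $hI_0\le\varepsilon^2/4$, inequality (9) bounds the error at every grid time by $\varepsilon$. □
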